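\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf{1}}

\title{Sharp logarithmic capacity for low-activity replay of sparse patterns under slightly imbalanced spike-timing-dependent plasticity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}
Spike-timing-dependent plasticity (STDP) can store a sequence of patterns in a network of $N$ binary neurons.
When depression and potentiation differ by a fixed relative amount $\epsilon$, existing theories predict that the length of a retrievable sequence stays bounded as $N$ grows.
We prove that the same synapses can replay sequences of unbounded length if a uniform threshold lets only a small part of each pattern fire.
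Replay means here that the current pattern, and no other, contains a majority of the firing neurons.
Suppose that the patterns have a fixed firing rate $f\le1/20$, that $|\epsilon|$ is small, and that at least $k$ neurons must fire, where $N/k$ is large and $k\ge\epsilon^{-2}\log^6(N/k)$.
The capacity is then asymptotic to $C(f)\epsilon^{-2}\log(N/k)$, with an explicit constant.
A $k$-winners-take-all rule attains it, and no control of the uniform threshold exceeds it.
Low activity is essential: if the overlap must stay at least $1/2$, the optimal capacity is of order $\epsilon^{-2}$ for every $f<1/2$, small $|\epsilon|$ and large $N\epsilon^2$.

\section*{Keywords}
spike-timing-dependent plasticity; LTP/LTD imbalance; storage capacity; sequence replay; activity control; large deviations

\section{Introduction}
Under spike-timing-dependent plasticity (STDP), the order of two spikes decides whether a synapse undergoes long-term potentiation (LTP) or long-term depression (LTD).
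When the two effects cancel exactly, STDP acts much like the covariance rule and stores a sequence whose length is proportional to the number $N$ of neurons (Matsumoto and Okada, 2002).
Matsumoto and Okada (2004) asked what remains when LTD is $1+\epsilon$ times as strong as LTP.
Using statistical neurodynamics with a fixed threshold, they found a critical loading rate of order $1/(N\epsilon)$.
This amounts to order $1/\epsilon$ patterns, however large the network is.

A threshold that follows the activity can absorb the mean input caused by the imbalance.
It cannot absorb the differences between neurons, which arise because some neurons take part in more patterns than others.
This obstacle is known from signal-to-noise analyses of Hebbian rules (Dayan and Willshaw, 1991), and Chechik et al.\ (2001) showed by such an analysis that it leaves an essentially bounded capacity.
The known remedies correct the incoming weights of each neuron (Chechik et al., 2001), supply each neuron with its own usage (Graham and Willshaw, 1995; Kropff and Treves, 2007), or change the retrieval dynamics (Savin et al., 2013).
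Rigorous results giving a growing capacity for uncorrected rules concern patterns whose firing rate vanishes as $N$ grows (Gripon et al., 2016).

In this paper we keep the imbalanced weights, the fixed firing rate $f$ and the uniform threshold.
We determine the best that any control of this threshold can achieve when $|\epsilon|$ is small and $N\epsilon^2$ is large.
If the overlap with the target must stay at least $1/2$, as in Matsumoto and Okada (2004), the order $1/\epsilon$ can be raised to $1/\epsilon^2$ and no further.
This is the order that a signal-to-noise estimate suggests.
Our main result is that the network can still follow the sequence far beyond that limit.
Let at least $k$ neurons fire, and require only that the target be the one pattern containing a majority of them.
For $f\le1/20$, large $N/k$ and $k\ge\epsilon^{-2}\log^6(N/k)$, we prove that the largest possible length is asymptotic to
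\begin{equation}
p_*=\frac{2\log(N/k)}{\beta_*^2f^3(1-f)\,\epsilon^2},
\qquad
\beta_*=\min_{1/2\le r<1}\frac{1}{r-f}\log\frac{r(1-f)}{f(1-r)} .
\label{eq.pstar}
\end{equation}
At a fixed small imbalance the capacity therefore grows like $\log N$, although the signal-to-noise ratio tends to zero.
For replay started from a stored pattern, we also show that firing still fewer neurons cannot improve this order.

The idea that a sparser retrieved state can raise the capacity appears in Sch\"onsberg et al.\ (2021), for threshold-linear networks whose capacity is already proportional to the connectivity.
Our proofs use exponential tilting (Bahadur and Rao, 1960), the entropy argument behind Gibbs conditioning (Csisz\'ar, 1984), and estimates that hold for all states at once, as in Newman (1988) and Koml\'os and Paturi (1988).
To our knowledge, both the unbounded growth and the law (\ref{eq.pstar}) are new.

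Section 2 defines the model and the two retrieval criteria.
Section 3 analyses one update, first for a moderate and then for a large number of patterns.
Section 4 proves the capacity theorems, and section 5 discusses their scope.
The Appendix derives the recursive equation on which they rest.

\section{Model}
The network has $N$ neurons with states in $\{0,1\}$ and stores a cycle of $p\ge5$ patterns.
Pattern indices are taken modulo $p$.
The elements $\xi_i^\mu\in\{0,1\}$ are independent with mean $f\in(0,1/2)$, and we put $v=f(1-f)$.
The weights are those of Matsumoto and Okada (2004),
\begin{equation}
J_{ij}=\frac1{Nv}\sum_{\mu=1}^p\bigl(\xi_i^{\mu+1}-(1+\epsilon)\xi_i^{\mu-1}\bigr)\xi_j^\mu,
\qquad 0<|\epsilon|\le1 .
\end{equation}
We describe the state at time $t$ by the set $S_t$ of firing neurons, and we identify the pattern $\bm\xi^\mu$ with the set $\{i:\xi_i^\mu=1\}$.
The update is
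\begin{equation}
u_i(t)=\sum_{j\in S_t}J_{ij},\qquad S_{t+1}=\{i:u_i(t)\ge\theta(t)\}.
\end{equation}
The threshold $\theta(t)$ is the same for all neurons.
It may depend on time, on the trajectory and even on the patterns.
A set obtained from $S$ by one update with some threshold is a \emph{successor} of $S$.
The \emph{$k$-winner successor} uses the $k$-th largest potential as the threshold, and so needs no knowledge of the patterns.

For a nonempty set $S$, the \emph{share} of pattern $\mu$ and the usual overlap are
\begin{equation}
a_\mu(S)=\frac1{|S|}\sum_{i\in S}\xi_i^\mu,\qquad
m^\mu(S)=\frac{|S|}{Nv}\bigl(a_\mu(S)-f\bigr).
\label{eq.share}
\end{equation}
The \emph{overlap criterion} asks that $m^t(S_t)\ge1/2$.
We say that $S$ \emph{identifies} $\bm\xi^\mu$ if $a_\mu(S)>1/2$ and $a_\nu(S)\le1/2$ for all $\nu\ne\mu$.
A trajectory \emph{replays} the sequence if $S_t$ identifies $\bm\xi^t$ for every $t\ge1$.

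\section{Theory}
Let $\xi_i=(\xi_i^1,\dots,\xi_i^p)$, $\zeta_i=\xi_i-f\one$ and $b(S)=a(S)-f\one$.
Vector norms are Euclidean.
Define
\[
(Wa)_\mu=a_{\mu-1}-(1+\epsilon)a_{\mu+1},\qquad w(S)=Wa(S).
\]
The matrix $W$ has zero diagonal, $W\one=-\epsilon\one$, operator norm at most $2+|\epsilon|$, and Frobenius norm at most $\sqrt{5p}$.
Also $-2\le w_\mu(S)\le a_{\mu-1}(S)$.
In state $S$ the potential of neuron $i$ is $|S|\ip{w(S)}{\xi_i}/(Nv)$.
The successors of $S$ are therefore the sets $\{i:\ip{w(S)}{\zeta_i}\ge\tau\}$, $\tau\in\mathbb R$, and
\begin{equation}
\ip{w(S)}{\zeta_i}=-\epsilon f\sum_\mu\zeta_i^\mu+z_i(S),\qquad z_i(S)=\ip{Wb(S)}{\zeta_i}.
\label{eq.split}
\end{equation}
The second term contains the signal and the cross-talk.
The first is a fixed bias of neuron $i$.
It corresponds to the fluctuation of the compensation term, which Matsumoto and Okada (2004) neglect in comparison with its mean.
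We write $s$ for its standard deviation and, given an integer $k$, put
\begin{equation}
s^2=vf^2\epsilon^2p,\qquad L=\log(N/k),\qquad \beta_0=\frac{\sqrt{2L}}{s}=\beta_*\sqrt{\frac{p_*}{p}} .
\label{eq.beta0}
\end{equation}

Most of our statements assume that, for a large constant $K$,
\begin{equation}
0<|\epsilon|\le1/K,\qquad L\ge K,\qquad k\ge\epsilon^{-2}L^6 .
\tag{H}
\end{equation}
Constants $c,C>0$ and those in $O(\cdot)$ depend only on $f$.
The symbol $o(1)$ denotes a quantity that tends to $0$ as $K\to\infty$, uniformly in everything but $f$.
We use four standard facts.

\begin{itemize}
\item[(F1)] For a fixed set $E$, $\|\sum_{i\in E}\zeta_i\|\le C\sqrt{|E|(p+x)}$ with probability at least $1-e^{-x}$.
If $p\le N$, then $\sum_i\ip{y}{\zeta_i}^2\le CN\|y\|^2$ for all $y$, with probability at least $1-2e^{-N}$.
Both follow from Hoeffding's inequality and a net of the sphere (Vershynin, 2018, section 4.4).

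\item[(F2)] Let $A$ have zero diagonal.
The quadratic form of $A$ in independent centred variables bounded by $1$ has absolute value at most $C(\|A\|_F\sqrt x+\|A\|x)$ with probability at least $1-2e^{-x}$ (the Hanson--Wright inequality; Rudelson and Vershynin, 2013).

\item[(F3)] Let $P$ be the law of $\xi_i$, let $P_N$ be the empirical law of $\xi_1,\dots,\xi_N$, and let $d=p+1\le N$.
With probability at least $1-8e^{-x}$, every half-space $H$ of $\mathbb R^p$ satisfies
\[
|P_N(H)-P(H)|^2\le\frac{4\,(d\log(2eN/d)+x)}{N}\max\{P(H),P_N(H)\}
\]
(Boucheron et al., 2005, Theorem 5.1, with Sauer's lemma).

\item[(F4)] Consider a sum of independent variables, each within $\eta$ of its mean, with total variance $\sigma^2$.
Its distribution function is within $C\eta/\sigma$ of the Gaussian one with the same mean and variance (the Berry--Esseen theorem; Feller, 1971, section XVI.5).
\end{itemize}

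\subsection{The Case Where the Number of Patterns is Moderate}
If $k$ neurons fire, the threshold lies about $\sqrt{2L}$ standard deviations into the tail of the bias.
There, an extra input $y$ multiplies the chance of firing by about $e^{\beta_0y}$.
A signal much smaller than the bias can thus decide who fires.
The following proposition makes this precise.
Put
\[
G(y)=\frac{fe^y}{1-f+fe^y},\qquad
\bar a(S)=\frac1p\sum_\mu a_\mu(S),\qquad V(S)=\|a(S)-\bar a(S)\one\|,
\]
and let $G$ act on vectors coordinatewise.

\begin{proposition}\label{prop.rec}
Assume (H) with $K$ large, $\beta_0\le1/f$ and $p\le\epsilon^{-2}L^4$.
With probability at least $1-1/k$, the following holds for every $S$ and every successor $T$ of $S$ with $|S|,|T|\ge k$.
There is a number $\beta$ with $0\le\beta\le(1+o(1))\beta_0$ such that, for all $\mu$,
\begin{equation}
a_\mu(T)=G\Bigl(\beta\bigl[a_{\mu-1}(S)-(1+\epsilon)a_{\mu+1}(S)\bigr]\Bigr)+o(1).
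\label{eq.rec}
\end{equation}
If $T$ is the $k$-winner successor, the same $\beta$ also satisfies
\begin{align}
\|a(T)-G(\beta w(S))\|^2&=O(\log L),\label{eq.l2}\\
\beta&\ge\bigl(1-o(1)-CV(S)/\sqrt L\bigr)\beta_0 .\label{eq.gain}
\end{align}
\end{proposition}

The proof is in the Appendix.
The threshold enters (\ref{eq.rec}) only through the gain $\beta$, and the activity limits this gain to about $\beta_0$.
Because the proposition holds for all states at once, it can be iterated for ever, with no assumption that the state is independent of the patterns.

\subsection{The Case Where the Number of Patterns is Large}
An upper bound on the capacity must also exclude large $p$, including $p>N$.
We first show that the bias hides a given pattern whenever $z_i(S)$ is small for most neurons.
This step does not need (H).

\begin{lemma}\label{lem.mask}
For $0<\gamma<1/100$ there is a constant $C_\gamma$, depending on $f$ and $\gamma$, with the following property.
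Let $1\le k\le N/3$ and $p\ge C_\gamma L$.
With probability at least $1-C_\gamma/k$, we have $a_2(T)\le f+12\gamma$ whenever $|T|\ge k$ and $T$ is a successor of a set $S$ such that
\begin{equation}
|z_i(S)|\le C_\gamma^{-1}|\epsilon|\sqrt{p/L}\quad\text{for all but at most $\gamma k$ neurons.}
\label{eq.smallz}
\end{equation}
\end{lemma}

\begin{proof}
Let $Y_i$ count the indices $\mu\ne2$ with $\xi_i^\mu=0$ if $\epsilon>0$, and those with $\xi_i^\mu=1$ if $\epsilon<0$.
It is binomial with parameters $n=p-1$ and $q\in\{1-f,f\}$, and it is independent of $\xi_i^2$.
By (\ref{eq.split}), $T=\{i:Y_i+\rho_i\ge y\}$ for an integer $y$ and numbers $\rho_i$ such that, outside the exceptional set,
\[
|\rho_i|\le\Delta:=\bigl\lceil2+(fC_\gamma)^{-1}\sqrt{p/L}\,\bigr\rceil .
\]
Taking $C_\gamma$ large makes $\Delta\sqrt{L/p}$ as small as we wish.

Let $\bar F(j)=\Pr(Y_i\ge j)$.
For $0\le l\le nq+3\sqrt{nL}$,
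\[
\frac{\Pr(Y_i=l+1)}{\Pr(Y_i=l)}=\frac{(n-l)q}{(l+1)(1-q)}\ge1-C\sqrt{L/p}.
\]
If $j\le nq+2\sqrt{nL}$, each of the first $\lfloor\sqrt{n/L}\rfloor$ terms of $\bar F(j)$ is therefore at least $c\Pr(Y_i=j-1)$.
For such $j$,
\begin{equation}
\bar F(j-1)\le\bigl(1+C\sqrt{L/p}\bigr)\bar F(j).
\label{eq.hazard}
\end{equation}

Next consider the counts $\#\{i:Y_i\ge j\}$ and $\#\{i:Y_i\ge j,\ \xi_i^2=1\}$.
With probability at least $1-2/(\gamma^3k)$, each differs from its mean $M$ by at most $\gamma M+2\gamma k$, for all $j$.
To see this, represent either family as the number of $N$ independent uniform variables below $M/N$.
That number divided by $M$ is a martingale as $M$ decreases, with variance at most $1/M$.
Kolmogorov's inequality covers $M\ge\gamma k$, and monotonicity covers $M<\gamma k$.

Now take $M=N\bar F(y-\Delta)$.
From $k\le|T|\le(1+\gamma)M+3\gamma k$ we get $M\ge k/2$, so $\bar F(y-\Delta)\ge e^{-2L}$.
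Hoeffding's inequality gives $y-\Delta\le nq+\sqrt{nL}$.
Applying (\ref{eq.hazard}) $2\Delta$ times gives $\bar F(y+\Delta)\ge(1-\gamma)\bar F(y-\Delta)$.
Hence
\begin{align*}
|T|&\ge(1-\gamma)^2M-3\gamma k\ge(1-8\gamma)M,\\
|T\cap\bm\xi^2|&\le(1+\gamma)fM+3\gamma k\le(f+7\gamma)M .
\end{align*}
Thus $a_2(T)\le(f+7\gamma)/(1-8\gamma)\le f+12\gamma$.
\end{proof}

\begin{proposition}\label{prop.large}
Let $0<\gamma<1/100$.
Assume (H) with $K$ large in terms of $f$ and $\gamma$, and let $p>\epsilon^{-2}L^4$.
With probability at least $1-2C_\gamma/k$, we have $a_2(T)\le f+12\gamma$ for every $S$ and every successor $T$ of $S$ with $|S|,|T|\ge k$.
\end{proposition}

\begin{proof}
Put $k'=\lfloor\gamma k/2\rfloor$.
For sets $A,B$ of size $k'$, the quantity $\ip{Wb(A)}{b(B)}$ is a quadratic form in the $\zeta_i^\mu$.
Its matrix has zero diagonal, Frobenius norm at most $\sqrt{5p}/k'$ and operator norm at most $3/k'$.
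There are at most $e^{4k'L}$ pairs $(A,B)$.
By (F2) with $x=5k'L$, with probability at least $1-2e^{-k'L}$ all pairs satisfy
\[
|\ip{Wb(A)}{b(B)}|\le\omega:=C\bigl(\sqrt{pL/k'}+L\bigr).
\]
The vector $b(S)$ is the average of $b(A)$ over the subsets $A\subset S$ of size $k'$, so the bound also holds with $S$ in place of $A$.
It says that the average of $z_i(S)$ over any $k'$ neurons lies in $[-\omega,\omega]$.
Hence fewer than $2k'$ neurons have $|z_i(S)|>\omega$.
Finally,
\[
\frac{\omega}{|\epsilon|\sqrt{p/L}}\le C\bigl(\gamma^{-1/2}L^{-2}+L^{-1/2}\bigr).
\]
So (\ref{eq.smallz}) holds for large $K$, and Lemma \ref{lem.mask} applies.
\end{proof}

\section{Results}
We begin with the exact capacity for replay by at least $k$ neurons.

\begin{theorem}\label{thm.main}
Let $0<f\le1/20$, and define $p_*$ by (\ref{eq.pstar}).
For every sufficiently small $\delta>0$ there is $K=K(f,\delta)$ such that, under (H), each of the following holds with probability at least $1-K/k$.
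\begin{itemize}
\item[(a)] If $p=\lfloor(1-\delta)p_*\rfloor$, the $k$-winner trajectory from $S_1=\bm\xi^1$ replays the sequence.
At all times, every pattern other than the target has share at most $1.6f$.
\item[(b)] If $p\ge(1+\delta)p_*$, no initial state and no choice of thresholds give a trajectory in which $|S_t|\ge k$ and $S_t$ identifies $\bm\xi^t$ for all $1\le t\le K$.
\end{itemize}
\end{theorem}

For $f=1/20$ we have $\beta_*\approx5.77$ and $p_*\approx506\,\epsilon^{-2}\log(N/k)$.
Increasing $k$ by one lowers $p_*$ by less than one.
Thus part (a), with larger $k$, also covers every shorter length down to a constant multiple of $\epsilon^{-2}$.

\begin{proof}
\emph{Preliminary bounds.}
Put $\ell=\log((1-f)/f)\ge\log19$.
The function minimized in (\ref{eq.pstar}) is $G^{-1}(r)/(r-f)$.
Its value at $r=4/5$ gives $\beta_*\le\frac43(\ell+\log4)$.
The product $f(\ell+\log4)$ increases on $(0,1/20]$, and $\ell>\log16$.
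Hence
\begin{equation}
f\beta_*\le\tfrac1{15}\log76<0.29,\qquad\beta_*<2\ell .
\label{eq.num}
\end{equation}
The value at $r=1/2$ exceeds $2\ell$, so a minimizer $r_*$ exceeds $1/2$.
We have $G'\le G$, $G(y)\le fe^y$ for $y\ge0$, and $e^{0.464}<1.591$.
Consequently, for $0\le\beta\le0.29/f$ and $x,x'\le1.6f$,
\begin{equation}
G(\beta x)\le1.591f,\qquad|G(\beta x)-G(\beta x')|\le\kappa|x-x'|,\qquad\kappa=0.464 .
\label{eq.contract}
\end{equation}

\emph{Part (a).}
By (\ref{eq.beta0}), $\beta_0=(1+o(1))\beta_*/\sqrt{1-\delta}$.
For small $\delta$ and large $K$, Proposition \ref{prop.rec} applies, and every gain it provides is at most $0.29/f$.
Fix $\gamma>0$ small in terms of $f$ and $\delta$, and then take $K$ large.
We show by induction that $a=a(S_t)$ satisfies
\begin{itemize}
\item[(i)] $a_t\ge r_*$, and $a_\mu\le1.6f$ for $\mu\ne t$;
\item[(ii)] $|a_{t-j}-f|\le\gamma+0.95^j$ for $0\le j<p$;
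\item[(iii)] $V(S_t)\le\gamma\sqrt L$.
\end{itemize}
Condition (ii) says that the disturbance left by LTD behind the target dies out before it comes round the cycle.

With probability $1-O(1/N)$ we have $|S_1|\ge fN/2\ge k$.
Condition on $\bm\xi^1$ and apply (F1) to the other coordinates with $x=N/L^2$.
Since $p\le k/L^2$, this gives $\sum_{\mu\ne1}(a_\mu(S_1)-f)^2=O(L^{-2})$ with probability at least $1-1/k$.
As $a_1(S_1)=1$, conditions (i)--(iii) hold at $t=1$.

Assume them at time $t$, and write $a'=a(S_{t+1})$ and $w=Wa$.
For $\mu\ne t+1$ we have $w_\mu\le a_{\mu-1}\le1.6f$.
By (\ref{eq.rec}) and (\ref{eq.contract}), $a'_\mu\le1.591f+o(1)\le1.6f$.
For the new target, (ii) with $j=p-2$ gives $w_{t+1}\ge r_*-f-\gamma-o(1)$.
Together with (iii) and (\ref{eq.gain}), this yields
\[
\beta w_{t+1}\ge\frac{1-C\gamma-o(1)}{\sqrt{1-\delta}}\,\beta_*(r_*-f)\ge(1+\delta/4)\,G^{-1}(r_*).
\]
Hence $a'_{t+1}\ge r_*$ for large $K$, which proves (i).

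Condition (ii) is trivial for $j=0$, and its bound is also trivially true for $j=-1$.
For $1\le j<p$, we use $G(0)=f$ and (\ref{eq.contract}) to get
\begin{align*}
|a'_{t+1-j}-f|&\le\kappa\bigl(|a_{t-j}-f|+|a_{t-j+2}-f|\bigr)+o(1)\\
&\le2\kappa\gamma+\kappa(1+0.95^{-2})\,0.95^j+o(1)\le\gamma+0.95^j ,
\end{align*}
since $2\kappa<1$ and $\kappa(1+0.95^{-2})<0.98$.

For (iii), note that $V(S_{t+1})$ is at most the distance from $a'$ to any constant vector, and that $w+\epsilon\bar a\one=W(a-\bar a\one)$.
We apply (\ref{eq.l2}), use (\ref{eq.contract}) for $\mu\ne t+1$, and bound the remaining coordinate by $1$.
This gives
\begin{align*}
V(S_{t+1})&\le\|a'-G(-\beta\epsilon\bar a)\one\|\\
&\le\kappa(2+|\epsilon|)V(S_t)+1+O(\sqrt{\log L})\\
&\le0.93\,\gamma\sqrt L+O(\sqrt{\log L})\le\gamma\sqrt L .
\end{align*}
The induction is complete, and (i) proves part (a).

\emph{Part (b).}
If $p>\epsilon^{-2}L^4$, Proposition \ref{prop.large} with $\gamma=1/200$ shows that $S_2$ cannot identify $\bm\xi^2$.
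Otherwise Proposition \ref{prop.rec} applies, with $\beta_0\le\bar\beta:=\beta_*/\sqrt{1+\delta}$.
We claim that its conclusion excludes the trajectory when $K$ is large.

If not, there are such trajectories obeying (\ref{eq.rec}) along a sequence $K\to\infty$.
Along this sequence $p\to\infty$ and $\epsilon\to0$.
Pass to a subsequence on which the gain at each time $t$ converges to some $\beta(t)\in[0,\bar\beta]$, and each $a_{t+2j}(S_t)$, $j\ge0$, converges to some $\chi_j(t)$.
For all $t\ge1$,
\begin{equation}
\chi_j(t+1)=G\bigl(\beta(t)[\chi_j(t)-\chi_{j+1}(t)]\bigr),
\label{eq.limit}
\end{equation}
with $\chi_0(t)\ge1/2$ and $0\le\chi_j(t)\le1/2$ for $j\ge1$.

The function $G$ is convex on $(-\infty,\ell]$, and $G(\ell)=1/2$.
By (\ref{eq.num}) and (\ref{eq.contract}), $G(\beta_*x)-x$ is convex on $[1.6f,1/2]$ and negative at both ends.
It is therefore at most $-c$ on that interval.
Since $\chi_j(t+1)\le G(\beta_*\chi_j(t))$, we have $\sup_{j\ge1}\chi_j(t)\le1.6f$ for all large $t$.
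From then on, (\ref{eq.contract}) shows that each step multiplies $\sup_{j\ge1}|\chi_j(t)-f|$ by at most $2\kappa<1$.
Thus $\chi_1(t)\to f$.

Let $r=\limsup_t\chi_0(t)\ge1/2$.
Equation (\ref{eq.limit}) gives $r\le G(\bar\beta(r-f))$.
Hence $r<1$ and $G^{-1}(r)/(r-f)\le\bar\beta<\beta_*$, contrary to the definition of $\beta_*$.
\end{proof}

Theorem \ref{thm.main} puts a floor on the activity.
When the network starts from a stored pattern, an upper bound of order $\epsilon^{-2}\log N$ holds with no floor.

\begin{theorem}\label{thm.nofloor}
Let $0<f<1/2$ and $\delta>0$.
There is $K=K(f,\delta)$ such that the following holds whenever $0<|\epsilon|\le1$, $N\ge K$, $N\epsilon^2\ge K\log^2N$ and $p\ge K\epsilon^{-2}\log N$.
With probability at least $1-\delta$, no successor of $\bm\xi^1$ identifies $\bm\xi^2$.
\end{theorem}

\begin{proof}
Choose $\gamma<1/100$ with $f+12\gamma<1/2$, and a constant $k$ with $C_\gamma/k\le\delta/2$.
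Condition on $S=\bm\xi^1$, which has at least $fN/2$ elements with probability $1-O(1/N)$.
The terms of $z_i(S)$ that contain $\zeta_i^1$ or $b_1(S)$ total at most $6$ in absolute value.
The rest is a quadratic form in the other patterns, with zero diagonal, Frobenius norm $O(\sqrt{p/N})$ and operator norm $O(N^{-1/2})$.
By (F2) with $x=2\log N$, with probability $1-O(1/N)$,
\[
\max_i|z_i(S)|\le6+C\sqrt{\frac{p\log N}{N}}\le\frac{C}{\sqrt K}\,|\epsilon|\sqrt{\frac p{\log N}} .
\]
Since $L\le\log N$, Lemma \ref{lem.mask} rules out all successors with at least $k$ elements.

A smaller nonempty set can identify $\bm\xi^2$ only if no other pattern contains it.
Such a set exists with probability at most $N^k(1-f^k)^{p-1}$, which is at most $1/N$ for large $K$.
The total failure probability is at most $\delta/2+O(1/N)\le\delta$.
\end{proof}

\begin{corollary}\label{cor.log}
Let $f\le1/20$.
Let $p_{\max}$ be the largest $p$ for which, with probability at least $1/2$, some choice of thresholds replays the sequence from $\bm\xi^1$.
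There are $c,C,\epsilon_0>0$, depending only on $f$, such that for all large $N$ and $N^{-1/3}\le|\epsilon|\le\epsilon_0$,
\[
c\,\epsilon^{-2}\log N\le p_{\max}\le C\,\epsilon^{-2}\log N .
\]
\end{corollary}

\begin{proof}
Use Theorem \ref{thm.main}(a) with $k=\lceil N^{3/4}\rceil$, and Theorem \ref{thm.nofloor} with $\delta=1/4$.
\end{proof}

Finally, we show that the factor $\log N$ disappears under the overlap criterion.

\begin{theorem}\label{thm.overlap}
Let $0<f<1/2$.
There is $K=K(f)$ such that, for $0<|\epsilon|\le1/K$ and $N\epsilon^2\ge K$, each of the following holds with probability at least $1-K/N$.
\begin{itemize}
\item[(a)] If $5\le p\le\epsilon^{-2}/K$, some choice of thresholds keeps $m^t(S_t)\ge1/2$ for all $t$, starting from $S_1=\bm\xi^1$.
\item[(b)] If $p\ge K\epsilon^{-2}$, no state $S$ with $m^1(S)\ge1/2$ has a successor $T$ with $m^2(T)\ge1/2$.
\end{itemize}
\end{theorem}

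\begin{proof}
\emph{Part (a).}
Fix a small $\gamma=\gamma(f)$, and take $K$ so large that $p/N$ and $\epsilon^2p$ are at most $\gamma^2$.
With $\mathbf e_\mu$ the unit vectors, put $R_1=\bm\xi^1$ and $b^{(1)}=(1-f)\mathbf e_1$.
For $t\ge2$ put $R_t=\bm\xi^t\setminus\bm\xi^{t-2}$ and $b^{(t)}=(1-f)\mathbf e_t-f\mathbf e_{t-2}$.
Outside an event of probability $O(pe^{-c\gamma^2N})\le K/N$, the second bound of (F1) and the following three statements hold.
\begin{itemize}
\item Each $|R_t|$ is within $\gamma N$ of its mean, by Hoeffding's inequality.
\item Each $\|b(R_t)-b^{(t)}\|$ is at most $C\gamma$. This is (F1) with $x=\gamma^2N$, after conditioning on the patterns that define $R_t$.
\item Every set $E$ with $|E|\le\gamma N$ has $\|\sum_{i\in E}\zeta_i\|\le CN\gamma\sqrt{\log(1/\gamma)}$. This is (F1) with $x=2\gamma N\log(e/\gamma)$ and a union bound.
\end{itemize}

Suppose that $S_t$ and $R_t$ differ in at most $\gamma N$ neurons.
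Then $\|b(S_t)-b^{(t)}\|\le C\gamma\sqrt{\log(1/\gamma)}$.
Therefore $w(S_t)=w^{(t)}+y$, where $\|y\|^2\le C\gamma^2\log(1/\gamma)$ and
\[
w^{(1)}=(1-f)(\mathbf e_2-\mathbf e_0),\qquad
w^{(t)}=(1-f)\mathbf e_{t+1}-\mathbf e_{t-1}+f\mathbf e_{t-3}\quad(t\ge2).
\]
The number $\ip{w^{(t)}}{\xi_i}$ is at least $1-f$ for $i\in R_{t+1}$ and at most $f$ otherwise.
Choose the threshold so that neuron $i$ fires exactly when $\ip{w^{(t)}}{\xi_i}+\ip y{\zeta_i}\ge1/2$.
Then $S_{t+1}$ and $R_{t+1}$ differ only where $|\ip y{\zeta_i}|\ge1/2-f$.
By (F1) there are at most $CN\gamma^2\log(1/\gamma)\le\gamma N$ such neurons.
By induction, $m^t(S_t)\ge1-f-C\gamma\ge1/2$ for all $t$.

\emph{Part (b).}
By (\ref{eq.share}), both $S$ and $T$ would have at least $fN/2$ elements, and $a_2(T)\ge f+v/2$.
Fix $\gamma<1/100$ with $12\gamma<v/2$.
Choose $K_0$ so large that $e^{-K_0}\le f/2$, both propositions hold under (H) with constant $K_0$, and the error in (\ref{eq.rec}) is at most $v/4$.
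Put $k=\lfloor Ne^{-K_0}\rfloor$.
For large $K$, (H) holds with constant $K_0$, and $\beta_0=O(\sqrt{K_0/K})$.
Depending on $p$, Proposition \ref{prop.rec} gives $a_2(T)\le G(2\beta_0)+v/4$, or Proposition \ref{prop.large} gives $a_2(T)\le f+12\gamma$.
Both bounds are below $f+v/2$ for large $K$.
\end{proof}

\section{Summary and Discussion}
We have determined how far control of a uniform threshold can raise the capacity of a slightly imbalanced STDP network.
The fixed-threshold theory gives a loading rate $p/N$ of order $1/(N\epsilon)$.
Under the same overlap criterion, the optimum is of order $1/(N\epsilon^2)$ when $N\epsilon^2$ is large.
If the state need only identify each pattern, the optimum is of order $\log N/(N\epsilon^2)$ under the conditions of Corollary \ref{cor.log}.
For $f\le1/20$ and activities satisfying (H), equation (\ref{eq.pstar}) gives the exact trade-off between length and activity.

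Thus the imbalance destroys the ability to reproduce whole patterns before it destroys the ability to run through them in order.
In between, the state acts as a pointer to the current pattern, in the sense suggested by Sch\"onsberg et al.\ (2021).
Lowering the activity shrinks the signal and the bias by the same factor, while it moves the threshold to a steeper part of the tail.
A signal-to-noise ratio does not register this effect.

The results are asymptotic.
We have not estimated $K$, and we make no claim about networks of a few thousand neurons.
Theorems \ref{thm.nofloor} and \ref{thm.overlap} cover the firing rate $f=0.1$ used by Matsumoto and Okada (2004), but Theorem \ref{thm.main} does not.
Some restriction on $f$ appears to be real.
LTD lowers the share of the pattern two steps behind the target, and this releases the pattern four steps behind.
Numerical evaluation of the limiting recursion at $f=0.1$ suggests that this echo grows at the gain needed to sustain the target.
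We have not proved this, and the largest firing rate for which (\ref{eq.pstar}) holds remains open.

\section*{Appendix. Derivation of the Recursive Equation}
We prove Proposition \ref{prop.rec}.
Its hypotheses give $p\le k/L^2$ and $L=O(s^2)=O(\epsilon^2p)$.
In particular $s\to\infty$ as $K\to\infty$.
Steps 1 and 2 define an event of probability at least $1-e^{-k}-8e^{-k/L}\ge1-1/k$.
The remaining steps are deterministic on that event.

\paragraph{Step 1. An entropy bound for all states.}
Let $D(x\|y)$ be the relative entropy between Bernoulli laws with means $x$ and $y$.
For a fixed set $S$ of size $k$, Chernoff's bound gives $\Pr(kD(a_\mu(S)\|f)\ge x)\le2e^{-x}$.
Hence
\[
\mathrm E\exp\bigl((1-1/L)\,kD(a_\mu(S)\|f)\bigr)\le2L .
\]
The coordinates are independent, and there are at most $e^{k(L+1)}$ sets of size $k$.
So, except with probability $e^{k(L+1)}(2L)^pe^{-k(1-1/L)(L+4)}\le e^{-k}$, all of them satisfy
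\begin{equation}
\sum_\mu D(a_\mu(S)\|f)\le L+4 .
\label{eq.entropy}
\end{equation}
Averaging over subsets and convexity extend (\ref{eq.entropy}) to all $|S|\ge k$.
Pinsker's inequality $D(x\|y)\ge2(x-y)^2$ then gives
\begin{equation}
V(S)\le\|b(S)\|\le\sqrt L,\qquad\bar a(S)=f+O(|\epsilon|).
\label{eq.bnorm}
\end{equation}

\paragraph{Step 2. From neurons to probabilities.}
Apply (F3) with $x=k/L$.
Since $d\le2k/L^2$, we have $d\log(2eN/d)=d(L+\log(2ek/d))=O(k/L)$.
Every half-space therefore satisfies
\begin{equation}
|P_N(H)-P(H)|^2\le CL^{-1}e^{-L}\max\{P(H),P_N(H)\}.
\label{eq.vc}
\end{equation}
On the cube $\{0,1\}^p$, an open half-space coincides with a closed one.
So does the intersection of a half-space with a face $\{\xi^\mu=1\}$, as one sees by adding a large multiple of $\xi^\mu-1$ to the defining linear form.

Now fix $S$ and $T=\{i:\ip w{\zeta_i}\ge\tau\}$, with $w=w(S)$ and $|S|,|T|\ge k$.
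Let $X=\ip w{\xi-f\one}$, where $\xi$ is a fresh vector with law $P$.
Since $P_N(X\ge\tau)\ge e^{-L}$, inequality (\ref{eq.vc}) gives
\begin{equation}
P(X\ge\tau)\ge\tfrac12e^{-L},\qquad a_\mu(T)=P(\xi^\mu=1\mid X\ge\tau)+o(1).
\label{eq.pop}
\end{equation}
For the $k$-winner successor we can take $\tau$ with $P_N(X>\tau)<e^{-L}$, and then
\begin{equation}
P(X>\tau)\le2e^{-L}.
\label{eq.winner}
\end{equation}

\paragraph{Step 3. Choice of the gain.}
Put $\eta=\sqrt{|\epsilon|}$ and $A=\{\mu:|w_\mu|\le\eta\}$.
By (\ref{eq.bnorm}),
\[
\|w\|\le|\epsilon|f\sqrt p+3\sqrt L=O(s),\qquad\sum_\mu w_\mu=-(1+o(1))\,\epsilon fp .
\]
Moreover $\sum_{\mu\notin A}|w_\mu|\le\|w\|^2/\eta=O(\eta|\epsilon|p)$.
The Cauchy--Schwarz inequality on $A$ now gives
\begin{equation}
v\sum_{\mu\in A}w_\mu^2\ge(1-o(1))s^2 .
\label{eq.smallvar}
\end{equation}

Let $\Lambda(\beta)=\log\mathrm E_Pe^{\beta X}$, and define the tilted law by $dQ_\beta=e^{\beta X-\Lambda(\beta)}dP$.
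Under $Q_\beta$ the $\xi^\mu$ are independent with means $G(\beta w_\mu)$, and $X$ has mean $\Lambda'(\beta)$.
Put
\[
I(\beta)=\beta\Lambda'(\beta)-\Lambda(\beta)=\sum_\mu h(\beta w_\mu),\qquad h(y)=D(G(y)\|f).
\]
Since $h'(y)=yG'(y)$, we have $0\le h(y)\le y^2/8$, and $h(y)=(1+O(|y|))vy^2/2$ near $0$.
By (\ref{eq.smallvar}), $I(\beta)\ge(1-o(1))L(\beta/\beta_0)^2$ for $0\le\beta\le2/f$.
Hence some $\beta_1=(1+o(1))\beta_0$ has $I(\beta_1)>L+\log2$.
Chernoff's bound gives $P(X\ge\Lambda'(\beta_1))<e^{-L}/2$, so $\tau<\Lambda'(\beta_1)$ by (\ref{eq.pop}).
We define $\beta\in[0,\beta_1]$ by $\Lambda'(\beta)=\tau_+:=\max\{\tau,0\}$, and write $Q=Q_\beta$.
If $\tau<0$ then $\beta=0$.
In all cases $I(\beta)=\beta\tau-\Lambda(\beta)$.

\paragraph{Step 4. The conditional law of one coordinate.}
Fix $\mu$, and put
\[
X^\mu=X-w_\mu(\xi^\mu-f),\qquad
\psi(x)=e^{-\beta(x-\tau)}1_{\{x\ge\tau\}},\qquad
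Z(y)=\mathrm E_Q\psi(X^\mu+y).
\]
Changing measure gives, for $\sigma\in\{0,1\}$,
\begin{equation}
P(X\ge\tau,\ \xi^\mu=\sigma)=e^{-I(\beta)}\,Q(\xi^\mu=\sigma)\,Z\bigl(w_\mu(\sigma-f)\bigr).
\label{eq.tilt}
\end{equation}
We show that $Z$ is nearly constant on $[-2,2]$.

Split $X^\mu=X'+X''$, where $X'$ collects the coordinates in $A\setminus\{\mu\}$.
Since $\beta=O(1)$, each $\xi^\nu$ has variance at least $c$ under $Q$.
By (\ref{eq.smallvar}), the variance of $X'$ lies between $cs^2$ and $Cs^2$.
That of $X''$ is $O(s^2)$.
Replace $X'$ by an independent Gaussian with the same mean and variance, and let $\phi$ be the density of the resulting sum.
By (F4), this changes the probability of any interval by $O(\eta/s)$.
As $0\le\psi\le1$ and the superlevel sets of $\psi$ are intervals,
\[
Z(y)=\int\psi(x)\phi(x-y)\,dx+O(\eta/s).
\]

The density $\phi$ is a mixture of translates of one Gaussian density.
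Hence $\sup|\phi'|=O(s^{-2})$ and $\int|\phi'|=O(s^{-1})$.
Its mean is within $2$ of $\tau_+$, so Chebyshev's inequality for $X''$ gives $\phi\ge c/s$ on $[\tau_+,\tau_++s]$.
Therefore
\[
Z_0:=\int\psi\phi\,dx\ge\frac cs\int_0^se^{-\beta x}dx\ge\frac c{1+\beta s}.
\]
For $|y|\le2$, the two bounds on $\phi'$ give
\[
\Bigl|\int\psi(x)\bigl(\phi(x-y)-\phi(x)\bigr)dx\Bigr|
\le C\min\Bigl\{\frac1s,\frac1{\beta s^2}\Bigr\}=O(Z_0/s).
\]
Also $\eta/s=O(\eta Z_0)$.
Thus $Z(y)=(1+o(1))Z_0$ for $|y|\le2$.
By (\ref{eq.tilt}), $P(\xi^\mu=1\mid X\ge\tau)=G(\beta w_\mu)+o(1)$.
With (\ref{eq.pop}), this proves (\ref{eq.rec}).

\paragraph{Step 5. The $k$-winner successor.}
Step 4 is unchanged if $\psi$ is defined with the strict inequality $x>\tau$.
Summing (\ref{eq.tilt}) over $\sigma$ then gives $P(X>\tau)\ge ce^{-I(\beta)}/(1+\beta s)$.
Since $\beta s=O(\sqrt L)$, inequality (\ref{eq.winner}) implies
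\begin{equation}
I(\beta)\ge L-O(\log L).
\label{eq.Ilow}
\end{equation}
Every neuron of $T$ reaches the threshold, so $\ip w{b(T)}\ge\tau$.
Using (\ref{eq.entropy}) for $T$, we obtain
\begin{align*}
\sum_\mu D\bigl(a_\mu(T)\,\|\,G(\beta w_\mu)\bigr)
&=\sum_\mu D(a_\mu(T)\|f)-\beta\ip w{b(T)}+\Lambda(\beta)\\
&\le L+4-I(\beta)\le C\log L .
\end{align*}
Pinsker's inequality proves (\ref{eq.l2}).

Finally, put $\lambda=V(S)/\sqrt L\le1$ and $\bar a=\bar a(S)$.
We have $\|w+\epsilon\bar a\one\|\le3V(S)=O(\lambda s)$, and hence $v\|w\|^2\le(1+o(1)+C\lambda)s^2$.
For $\mu\notin A$ we have $|w_\mu|>\eta\ge2|\epsilon|$, so $|w_\mu|\le2|w_\mu+\epsilon\bar a|$.
It follows that $\sum_{\mu\notin A}w_\mu^2=O(\lambda^2s^2)$.
We use the expansion of $h$ on $A$ and the bound $h(y)\le y^2/8$ elsewhere, and find
\[
I(\beta)\le(1+o(1)+C\lambda)\frac{\beta^2s^2}2=(1+o(1)+C\lambda)\,L\,(\beta/\beta_0)^2 .
\]
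Comparison with (\ref{eq.Ilow}) proves (\ref{eq.gain}). \qed

\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{4pt}

Bahadur, R. R., and Rao, R. R. (1960). On deviations of the sample mean. \emph{Annals of Mathematical Statistics}, 31, 1015--1027.

Boucheron, S., Bousquet, O., and Lugosi, G. (2005). Theory of classification: a survey of some recent advances. \emph{ESAIM: Probability and Statistics}, 9, 323--375.

Chechik, G., Meilijson, I., and Ruppin, E. (2001). Effective neuronal learning with ineffective Hebbian learning rules. \emph{Neural Computation}, 13, 817--840.

Csisz\'ar, I. (1984). Sanov property, generalized I-projection and a conditional limit theorem. \emph{Annals of Probability}, 12, 768--793.

Dayan, P., and Willshaw, D. J. (1991). Optimising synaptic learning rules in linear associative memories. \emph{Biological Cybernetics}, 65, 253--265.

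Feller, W. (1971). \emph{An Introduction to Probability Theory and Its Applications}, Vol.~II, 2nd ed. Wiley.

Graham, B., and Willshaw, D. (1995). Capacity and information efficiency of a brain-like associative net. \emph{Advances in Neural Information Processing Systems}, 7, 513--520.

Gripon, V., Heusel, J., L\"owe, M., and Vermet, F. (2016). A comparative study of sparse associative memories. \emph{Journal of Statistical Physics}, 164, 105--129.

Koml\'os, J., and Paturi, R. (1988). Convergence results in an associative memory model. \emph{Neural Networks}, 1, 239--250.

Kropff, E., and Treves, A. (2007). Uninformative memories will prevail: the storage of correlated representations and its consequences. arXiv:0707.0565.

Matsumoto, N., and Okada, M. (2002). Self-regulation mechanism of temporally asymmetric Hebbian plasticity. \emph{Neural Computation}, 14, 2883--2902.

Matsumoto, N., and Okada, M. (2004). Impact of deviation from precise balance of spike-timing-dependent plasticity. \emph{Neural Networks}, 17, 917--924. arXiv:cond-mat/0211503.

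Newman, C. M. (1988). Memory capacity in neural network models: rigorous lower bounds. \emph{Neural Networks}, 1, 223--238.

Rudelson, M., and Vershynin, R. (2013). Hanson--Wright inequality and sub-gaussian concentration. \emph{Electronic Communications in Probability}, 18, no.~82.

Savin, C., Dayan, P., and Lengyel, M. (2013). Correlations strike back (again): the case of associative memory retrieval. \emph{Advances in Neural Information Processing Systems}, 26, 288--296.

Sch\"onsberg, F., Roudi, Y., and Treves, A. (2021). Efficiency of local learning rules in threshold-linear associative networks. \emph{Physical Review Letters}, 126, 018301.

Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.

\endgroup
\end{document}
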